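# Stratified SGD for Cubic Splines: Mesh-Independent Rates for Every Update Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constants of an interpolating cubic spline solve a tridiagonal linear system. Haas and Sismanis proved that stratified stochastic gradient descent (SSGD) converges almost surely on this system if the step sizes decay regularly and the strata follow a balanced regenerative process with a moment condition. We replace this limit theorem by error bounds that hold for every order of the updates, with arbitrary repetitions and gaps. If no step overshoots the equation being processed, the maximum-norm error never exceeds five times its initial value, and it decays geometrically in the number of rounds, where a round gives every equation at least one full step in total. The rate is an absolute constant, independent of the number and spacing of the knots. The bound holds knot by knot and tolerates perturbed residuals. A Euclidean version holds for all relaxation parameters in $[0,2-\delta]$, with exponent proportional to $\delta$. The earlier bounds for unrestricted orders deteriorate exponentially with the number of knots. For an arbitrary nonsingular matrix, relaxation parameters in the same range, and uniform sampling within adaptively chosen strata of equal size, we also prove a mean-square rate that depends only on $\delta$, the condition number and the number of strata.

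## 1. INTRODUCTION

Interpolating a long time series by a cubic spline requires solving a system $Ax=b$ with one unknown per interior knot. Motivated by series with billions of knots, Haas and Sismanis [11] solve it by the stratified SGD method of Gemulla et al. [9]. Their main result [11, Theorem 3.1] is almost-sure convergence for regenerative stratum sequences that visit all strata equally often. It gives no rate. At this scale one would like a guarantee that does not weaken as the number $N$ of unknowns grows, that controls each interpolated value, and that survives very unequal processing speeds.

An SGD step on this problem is a relaxed Kaczmarz projection, so a large literature applies. Aharoni and Censor [1] showed that projection methods converge when every constraint receives infinite total weight. Merely dropping the regenerative hypothesis is therefore not new, and the real question is quantitative. Good Euclidean rates are known for independent sampling [17] and for cyclic sweeps [13, 18].

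Much less is known for unrestricted orders. Patel et al. [15] extend Meany's inequality [12] to adaptive solvers. Their contraction gap is a Gram determinant of normalized rows, which is about $0.774^N$ for equally spaced knots. The estimates of Güntürk and Thao [10] give a gap proportional to $\kappa_*^{-2(N-1)}$, where $\kappa_*>1$ is a regularity constant; see [3, Corollary 3.6]. The recent boundedness theorems for inconsistent projections [3, 16] rest on these estimates. The exponent $N$ can be replaced by the number of strata when whole strata are projected at once, but this does not cover interleaved single-row updates. Finally, maximum-norm and related analyses of chaotic relaxation [5, 8, 14] need generalized diagonal dominance. Here that condition would have to hold for $AA^\top$, and it fails on some meshes (Section 3.1).

In this paper we show that, for the spline system, the rate under an unrestricted order does not depend on $N$ or on the mesh (Theorem 3.1). For steps that do not overshoot, we obtain a separate bound at each knot, governed by the work done near that knot. The main ingredient is an explicit polytope that every such update maps into itself. We then derive rates for SSGD with adaptively chosen strata, both for splines (Corollary 4.1) and for general nonsingular matrices (Theorem 4.2).

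Several of our devices have precedents. Invariant polytopes are standard in control [4], and Dupuis and Ishii [7] use a related convex set for the Skorokhod problem. Our exponential weights follow Combes and Thomas [6], and our local clocks resemble those of a network synchronizer [2]. The induction on the number of active strata in Theorem 4.2 is in the spirit of [3, 10]. To our knowledge, the polytope itself and the resulting bounds are new.

## 2. BACKGROUND

We first describe the linear system, and then the algorithm and the theorem of [11].

### 2.1 The Spline System

Let $h_0,\dots,h_N>0$ be the gaps between successive knots. The second derivatives of the natural cubic spline at the interior knots form the solution $x^*$ of an $N\times N$ tridiagonal system $Ax=b$ with
$$a_{i,i-1}=h_{i-1}/6,\qquad a_{i,i}=(h_{i-1}+h_i)/3,\qquad a_{i,i+1}=h_i/6 .$$
Entries with an index outside $\{1,\dots,N\}$ are taken to be zero. Errors of size at most $\varepsilon$ in $x_j$ and $x_{j+1}$ change the interpolant between these knots by at most $\varepsilon h_j^2/8$. This is the reason to seek componentwise bounds.

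We say that a tridiagonal matrix is of *spline type* if its entries are nonnegative, its diagonal is positive, and
$$a_{i,i-1}+a_{i,i+1}\le a_{i,i}/2\qquad\text{for all } i .$$
The matrix above is of spline type on every mesh, and it remains so after positive row scaling.

### 2.2 Stratified SGD

Write $A_i$ for the $i$th row of $A$. Partition the rows into strata $U_1,\dots,U_\nu$ of equal size; in [11] these are the residue classes modulo 3. At step $n$, SSGD selects a stratum $\gamma_n$ and a step size $\epsilon_n\ge0$, draws $i=\alpha(n)$ uniformly from $U_{\gamma_n}$, and sets
$$x^{(n+1)}=x^{(n)}-2N\epsilon_n\,(A_ix^{(n)}-b_i)\,A_i^\top. \tag{1}$$

Theorem 3.1 of [11] states that $x^{(n)}\to x^*$ almost surely if $A$ is nonsingular and

- (i) $\epsilon_n=O(n^{-a})$ for some $a\in(1/2,1]$;
- (ii) $(\epsilon_n-\epsilon_{n+1})/\epsilon_n=O(\epsilon_n)$;
- (iii) $\{\gamma_n\}$ is regenerative, its cycle length has a finite moment of order $1/a$, and the three strata have the same expected number of visits per cycle.

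## 3. COMPUTING SPLINE CONSTANTS IN ANY ORDER

Throughout this section $A$ is of spline type. All arguments are deterministic, so they apply to every sample path of every sampling scheme.

### 3.1 Formulation as a Relaxation Problem

We study the recursion
$$x^{(n+1)}=x^{(n)}-\omega_n\,\frac{A_ix^{(n)}-b_i+a_{i,i}\,\xi_n}{\|A_i\|_2^2}\,A_i^\top,\qquad i=\alpha(n). \tag{2}$$
Here $\omega_n\ge0$ is the *relaxation parameter*, and $\xi_n$ is a perturbation of the scaled residual. Recursion (1) is the case $\xi_n=0$, $\omega_n=2N\epsilon_n\|A_i\|_2^2$. An unperturbed step with $\omega_n=1$ solves equation $i$ exactly.

Set
$$p_i=a_{i,i-1}/a_{i,i},\qquad q_i=a_{i,i+1}/a_{i,i},\qquad g_i=1+p_i^2+q_i^2 .$$
Then $p_i+q_i\le1/2$, $1\le g_i\le5/4$, and $p_1=q_N=0$. Let $B$ be the tridiagonal matrix with rows $(-p_i,1,-q_i)$. Its Neumann series shows that $B^{-1}$ exists and has nonnegative entries. Define $e$ and $y$ by
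$$e_j=(-1)^j(x_j-x_j^*),\qquad e=B^\top y .$$
A step of (2) changes only the $i$th coordinate of $y$. After absorbing a sign into $\xi$, it reads
$$y_i'=y_i-\frac{\omega}{g_i}\big((Gy)_i+\xi\big),\qquad G=BB^\top . \tag{3}$$
The matrix $G$ is symmetric and pentadiagonal, with
$$G_{i,i}=g_i,\qquad G_{i,i+1}=-(q_i+p_{i+1}),\qquad G_{i,i+2}=q_ip_{i+2}.$$

One cannot simply take absolute values in (3). Consider the mesh $h=(\varepsilon^2,\varepsilon,1,1,\varepsilon,\varepsilon^2)$ and the vector $u=(1,2,2,2,1)$. As $\varepsilon\to0$,
$$\sum_iG_{i,i}u_i^2\to17,\qquad \sum_{i\ne j}|G_{i,j}|u_iu_j\to19 .$$
For small $\varepsilon$, the entrywise absolute value of the Jacobi matrix of $G$ therefore has spectral radius above 1, and the condition of [5] fails. A proof has to exploit cancellation between first and second neighbors.

### 3.2 An Order-Free Convergence Theorem

A *round* is an interval of steps in which, for every row $i$, the parameters $\omega_l$ with $\alpha(l)=i$ sum to at least 1. Rounds may be arbitrarily long. Let $R_n$ be the largest number of disjoint rounds among the first $n$ steps.

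We also attach a *clock* $t_j(n)$ to each row $j$. All clocks start at 0. Step $n$ changes only the clock of $i=\alpha(n)$, according to
$$t_i(n+1)=\min\{t_i(n)+\omega_n,\ t_{i-1}(n)+1,\ t_{i+1}(n)+1\},$$
where missing neighbors are omitted. By induction, clocks never decrease and neighboring clocks differ by at most 1. If row $j$ receives total relaxation $W$ in the steps $[n,n')$, another induction gives
$$t_j(n')\ge\min\{t_j(n)+W,\ t_{j-1}(n)+1,\ t_{j+1}(n)+1\}. \tag{4}$$
In particular $t_j(n)\ge R_n$ for all $j$. The clocks are used only in the analysis.

**THEOREM 3.1.** *Let $A$ be of spline type, let $\{\alpha(n)\}$ be any sequence of rows, and let $\{x^{(n)}\}$ satisfy (2). Set $c=1/1000$.*

*(a) If all $\omega_n\in[0,1]$, then for all $j$ and $n$,*
$$|x_j^{(n)}-x_j^*|\le5\exp\big(-c\,t_j(n)\big)\,\|x^{(0)}-x^*\|_\infty+500\max_{l<n}\ \exp\big(-c\,|j-\alpha(l)|\big)\,|\xi_l| .$$

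*(b) If all $\omega_n\in[0,1]$ and all $\xi_n=0$, then for $1\le r\le\infty$,*
$$\|x^{(n)}-x^*\|_r\le5\exp(-cR_n)\,\|x^{(0)}-x^*\|_r .$$

*(c) There is an absolute constant $c'>0$ such that, if $\delta\in(0,1]$, all $\omega_n\in[0,2-\delta]$ and all $\xi_n=0$, then*
$$\|x^{(n)}-x^*\|_2\le2\exp(-c'\delta R_n)\,\|x^{(0)}-x^*\|_2 .$$

Thus randomness, balance and decaying steps are all unnecessary, and no constant involves $N$ or the mesh. We have not tried to optimize the constants.

Part (a) is local. Suppose that there are $R$ disjoint intervals of steps, in each of which every row at distance less than $R$ from $j$ receives total relaxation at least 1. By (4), after $k$ of these intervals all clocks within distance $R-k$ of $j$ are at least $k$. Hence $t_j\ge R$ at the end, whatever happens to the other rows.

We prove the theorem in the next two subsections.

### 3.3 An Invariant Polytope

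Extend all indices to $\mathbb Z$ by setting $p_j=q_j=y_j=e_j=0$ and $g_j=1$ outside $\{1,\dots,N\}$. Then
$$e_j=y_j-q_{j-1}y_{j-1}-p_{j+1}y_{j+1}\qquad\text{for all } j.$$
We begin with weights adapted to the mesh.

**LEMMA 3.2.** *There is a sequence $w$ such that, for all $j$,*
$$w_j=1+q_{j-1}w_{j-1}+p_{j+1}w_{j+1}$$
*and*
$$0\le w_j\le4,\qquad p_{j+1}w_{j+1}\le1+2q_j,\qquad q_{j-1}w_{j-1}\le1+2p_j . \tag{5}$$

PROOF. Let $F(w)_j=1+q_{j-1}w_{j-1}+p_{j+1}w_{j+1}$. If $w$ satisfies (5), then $F(w)_j\le3+2(p_j+q_j)\le4$, and
$$p_jF(w)_j\le p_j(2+2q_j+4q_{j-1})\le(1-2q_j)(1+q_j)+2q_{j-1}\le1+2q_{j-1}.$$
The third inequality is symmetric, so $F$ preserves (5). The iterates of $F$ starting from 0 increase to a fixed point. ∎

On $\{1,\dots,N\}$ the vector $B^\top w$ has all entries equal to 1, so $(Gw)_i=1-p_i-q_i$. The next lemma contains the arithmetic that we need.

**LEMMA 3.3.** *Let $p,q\ge0$ with $p+q\le1/2$. Put $g=1+p^2+q^2$ and $M(p,q)=1.025-p+2q+8q^2$. Then*
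$$p\,(M+2+4q)\le1.2\,g, \tag{6}$$
$$p\,(M+1.5+2.1q)\le0.95\,g, \tag{7}$$
$$p\,(M+1.2)+0.19\,(1+2q)\le0.95\,g. \tag{8}$$

PROOF. In each case the right side minus the left side has $p$-derivative at most $4.4p-2.225<0$. We may therefore take $p=1/2-q$. Then $g=1.25-q+2q^2$ and $M=0.525+3q+8q^2$. The three differences equal $8q(q-0.2)^2$ plus, respectively,
$$0.2375-2.495q+8.6q^2,\qquad 0.175-1.795q+6.2q^2,\qquad 0.135-1.425q+4.1q^2 .$$
Each of these quadratics has negative discriminant. ∎

Set $\theta=0.95$, $M_k=M(p_k,q_k)$ and $\beta_k=p_k/g_k$. Note that $\beta_k\le p_k/(1+p_k^2)\le0.4$. Consider the following conditions on a sequence $v$:
$$v_k\ge0, \tag{K1}$$
$$p_kv_k\le v_{k-1}+\theta, \tag{K2}$$
$$\beta_k\,(p_{k+1}v_{k+1}+M_k)\le0.6\,v_{k-1}+\theta . \tag{K3}$$
Their *mirror images* are obtained by exchanging $k-1$ with $k+1$ and $p$ with $q$, also inside $\beta_k$ and $M_k$.

Let $K$ be the set of $y\in\mathbb R^N$ such that both $v=w-y$ and $v=w+y$ satisfy (K1)–(K3) and their mirror images for all $k$. This set is convex, and $K=-K$.

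We record three consequences of the conditions, writing $X_k=p_{k+1}v_{k+1}$. First, (K1) for both signs gives $|y_k|\le w_k$, and hence
$$0\le X_k\le2+4q_k\le4 . \tag{9}$$
Second, (K2) for both signs gives
$$|y_k-p_{k+1}y_{k+1}|\le w_k-p_{k+1}w_{k+1}+\theta=1+q_{k-1}w_{k-1}+\theta . \tag{10}$$
Third, if $v_k\ge0$, $X_k\le 2+4q_k$ and $X_k\le v_k+\theta$, then
$$v_{k-1}\ge0.8\,p_kv_k\quad\text{implies (K3) at }k. \tag{11}$$
Indeed, in this case $0.6v_{k-1}\ge0.48\beta_kv_k\ge0.48\beta_k(X_k-\theta)$, and so, by (7),
$$\beta_k(X_k+M_k)-0.6v_{k-1}\le\beta_k(M_k+0.52X_k+0.456)\le\beta_k(M_k+1.5+2.1q_k)\le\theta .$$

**LEMMA 3.4.** *If $\|B^\top y\|_\infty\le1$, then $y\in K$. If $y\in K$, then $\|y\|_\infty\le4$ and $\|B^\top y\|_\infty\le4.95$.*

PROOF. Suppose that $\|B^\top y\|_\infty\le1$, and let $v=w\pm y$. Then $B^\top v\ge0$, so $v\ge0$ and $v_{k-1}\ge p_kv_k$ for all $k$. This gives (K1) and (K2), and then (K3) follows from (9) and (11). The mirror images follow in the same way.

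Now let $y\in K$. Then $|y_k|\le w_k\le4$. By (10) and (5),
$$|(B^\top y)_k|\le1+\theta+2q_{k-1}w_{k-1}\le3+\theta+4p_k .$$
By symmetry the same bound holds with $q_k$ in place of $p_k$. Finally, $\min(p_k,q_k)\le1/4$. ∎

The next lemma is the heart of the proof.

**LEMMA 3.5.** *If $y\in K$, $\omega\in[0,1]$ and $|\xi|\le1/40$, then the result $y'$ of step (3) lies in $K$.*

PROOF. By convexity we may take $\omega=1$. The statement is unchanged under $(y,\xi)\mapsto(-y,-\xi)$ and under reversal of the index order. It therefore suffices to verify (K1)–(K3) for $v'=w-y'$.

This sequence differs from $v=w-y$ only at $i$. Since $(Gw)_i=1-p_i-q_i$, we have
$$\begin{aligned}g_iv_i'={}&1-p_i-q_i+\xi+q_{i-1}v_{i-1}+X_i\\&+p_i(v_{i-1}-q_{i-2}v_{i-2})+q_i(v_{i+1}-p_{i+2}v_{i+2}).\end{aligned}$$
Both expressions in parentheses are at least $-\theta$, by (K2) and its mirror image. Moreover $1-(1+\theta)(p_i+q_i)\ge1/40$. Hence $g_iv_i'\ge X_i$, and so
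$$v_i'\ge0.8\,X_i . \tag{12}$$
In the other direction, (10) gives $v_{i+1}-p_{i+2}v_{i+2}\le2(1+q_iw_i)+\theta\le3+8q_i$. Hence $g_iv_i'\le(p_i+q_{i-1})v_{i-1}+X_i+M_i$, and so
$$p_iv_i'\le\beta_i(p_i+q_{i-1})v_{i-1}+\beta_i(X_i+M_i). \tag{13}$$

Five of the conditions involve $v_i'$.

1. *(K1) at $k=i$* follows from (12).

2. *(K2) at $k=i+1$.* By (12) and (9), $X_i-v_i'\le0.2X_i\le0.8<\theta$.

3. *(K2) at $k=i$.* By (13) and (K3) for $v$ at $i$, we have $p_iv_i'\le0.4v_{i-1}+0.6v_{i-1}+\theta$.

4. *(K3) at $k=i+1$* follows from (11) and (12), because $v_k$ and $v_{k+1}$ have not changed.

5. *(K3) at $k=i-1$.* By (13), (9) and (6),
$$p_iv_i'\le0.2(1+2q_k)v_k+1.2 .$$
Using (K2) for $v$ at $k$, and then (8), we obtain
$$\beta_k(p_iv_i'+M_k)\le\frac{0.2(1+2q_k)}{g_k}\,(v_{k-1}+\theta)+\beta_k(M_k+1.2)\le0.4\,v_{k-1}+\theta .$$

Thus all five conditions hold. ∎

### 3.4 From Invariance to Convergence

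The tolerance for perturbations in Lemma 3.5 lets us insert exponential weights. Call $t\in\mathbb R^N$ a *profile* if neighboring entries differ by at most 1.

**LEMMA 3.6.** *Let $y'$ be the result of step (3) with $\omega\in[0,1]$. Let $t$ and $t'$ be profiles that agree except at $i$, with $\Delta=t_i'-t_i\in[0,\omega]$. Put $z_j=\exp(ct_j)y_j$ and $z_j'=\exp(ct_j')y_j'$. If $z\in K$ and $\exp(ct_i')|\xi|\le1/100$, then $z'\in K$.*

PROOF. We may assume $\omega>0$. Substitution shows that $z'$ arises from $z$ by step (3) with the perturbation
$$\tilde\xi=\exp(ct_i')\,\xi+\sum_{j\ne i}G_{i,j}\big(\exp(c(t_i'-t_j'))-1\big)z_j-g_i(1-\omega)\frac{\exp(c\Delta)-1}{\omega}\,z_i .$$
We have $|z_j|\le4$ and $g_i\le5/4$, and also
$$|G_{i,i-1}|+|G_{i,i+1}|\le3/2,\qquad |G_{i,i-2}|+|G_{i,i+2}|\le1/4 .$$
By convexity, $(\exp(c\Delta)-1)/\omega\le\exp(c)-1$. Therefore
$$|\tilde\xi|\le0.01+11(\exp(c)-1)+(\exp(2c)-1)<1/40,$$
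and Lemma 3.5 applies. ∎

If $z\in K$, then Lemma 3.4 gives, for $e=B^\top y$,
$$\exp(ct_j)\,|e_j|\le|(B^\top z)_j|+4(\exp(c)-1)\le5 . \tag{14}$$

PROOF OF THEOREM 3.1. (a) By linearity we may treat the initial error and the perturbations separately, and rescale each.

First let all $\xi_l=0$ and $\|e^{(0)}\|_\infty=1$. Then $y^{(0)}\in K$ by Lemma 3.4. Apply Lemma 3.6 at each step, with the clocks as profiles. By (14), $|e_j^{(n)}|\le5\exp(-ct_j(n))$.

Next let $e^{(0)}=0$. Fix $j$ and $n$, and scale the perturbations so that the maximum in (a) equals $1/100$. Apply Lemma 3.6 at each step with the fixed profile $t_k=-|k-j|$. By (14), $|e_j^{(n)}|\le5$, as required.

(b) Write $e^{(n)}=\Pi e^{(0)}$. Part (a) gives $\|\Pi\|_\infty\le5\exp(-cR_n)$. The factors of $\Pi$ are symmetric, so $\Pi^\top$ is the corresponding product for the reversed schedule, which has the same number of rounds. Hence $\|\Pi\|_1$ obeys the same bound. Now use $\|\Pi\|_r\le\|\Pi\|_1^{1/r}\|\Pi\|_\infty^{1-1/r}$.

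(c) We treat overshoot as a perturbation and bound it by the decrease in squared error. Let $\rho_l=(A_ix^{(l)}-b_i)/a_{i,i}$, where $i=\alpha(l)$. Step $l$ decreases $\|e\|_2^2$ by exactly $\omega_l(2-\omega_l)\rho_l^2/g_i\ge0$.

Consider an interval that contains 2400 disjoint rounds. Let $e$ and $e'$ be its initial and final errors, and put $D=\|e\|_2^2-\|e'\|_2^2$. Rewrite each step with $\omega_l>1$ as a step with parameter 1 and perturbation $\xi_l=(\omega_l-1)\rho_l$. Every round remains a round. Each rewritten step decreases the squared error by at least $0.8\,\delta\,\xi_l^2$, so $\sum_l\xi_l^2\le1.25D/\delta$.

By linearity $e'=\Pi e+f$, where $\Pi$ belongs to the truncated parameters and $f$ is the response to the perturbations. Part (b) gives $\|\Pi\|_2\le5\exp(-2.4)<1/2$. Part (a) gives
$$\|f\|_2^2\le500^2\sum_l\xi_l^2\sum_j\exp(-2c|j-\alpha(l)|)\le C_0D/\delta,$$
where $C_0=1.25\cdot500^2\coth c$. Consequently
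$$\|e\|_2^2-D\le\tfrac12\|e\|_2^2+2C_0D/\delta,$$
so $D\ge\delta\|e\|_2^2/(2+4C_0)$. Applying this to $\lfloor R_n/2400\rfloor$ disjoint intervals proves (c) with $c'=1/(2400(4+8C_0))$. ∎

### 3.5 Limits of the Theorem

The exponents in (b) and (c) have the right order. After $k$ cyclic sweeps with constant parameter $\omega$ we have $|\det\Pi|=|1-\omega|^{kN}$, so every induced norm of $\Pi$ is at least $|1-\omega|^k$. For $\omega=1/2$ and even $k$, this equals $4^{-R_n}$. For $\omega=2-\delta$ with $\delta\le1/2$, it is at least $\exp(-2\delta R_n)$.

Part (a), however, does not extend to the parameter range of (c).

**PROPOSITION 3.7.** *Let the knots be equally spaced, and let $N\ge2k+1$ with $k\ge1$. Take $\omega_n\equiv1.95$ and $x^{(0)}=x^*$. The supremum of $\|x^{(n)}-x^*\|_\infty$ over all $n$, all row sequences and all perturbations $|\xi_l|\le1$ is at least $1.5^k/4$.*

PROOF. Use only the rows $2,4,\dots,2k$, and write $u_j=y_{2j}$. Step (3) becomes
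$$u_j'=u_j-1.95\big(u_j+(u_{j-1}+u_{j+1})/18+8\xi/9\big).$$
Let $Z_j$ be the closure of the set of vectors reachable from 0 using the first $j$ of these rows. Then $Z_j=-Z_j$. Put $\zeta_j=\sup_{u\in Z_j}|u_j|$. One step shows that $\zeta_1\ge1.5$.

Take a point of $Z_{j+1}$ with $u_{j+1}=Y$. Since $G$ is positive definite, unperturbed cyclic sweeps over the first $j$ rows converge to the point with $u_{j+1}=Y$ at which their residuals vanish. By linearity, adding any $\tilde u\in Z_j$ to this limit gives a point of $Z_{j+1}$.

At that point $u_{j+1}+u_j/18=\sigma_{j+1}Y+\tilde u_j/18$. Here the Schur complements satisfy $\sigma_1=1$ and $\sigma_{j+1}=1-1/(324\sigma_j)\ge0.99$. Choose the sign of $\tilde u$ suitably and update $u_{j+1}$ with $\xi=0$. The new value has modulus at least $0.93|Y|+0.108|\tilde u_j|$.

Thus $\zeta_{j+1}\ge0.93\zeta_{j+1}+0.108\zeta_j$, which gives $\zeta_{j+1}\ge1.5\zeta_j$. Finally, $\|y\|_\infty\le4\|e\|_\infty$ by Lemma 3.4. ∎

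## 4. RATES FOR STRATIFIED SGD

We now return to (1), with a deterministic starting point. Call a scheme *adaptive* if there is a filtration $\{\mathcal F_n\}$ such that $\gamma_n$, $\epsilon_n$ and $\alpha(0),\dots,\alpha(n-1)$ are $\mathcal F_n$-measurable, and $\alpha(n)$ is uniform on $U_{\gamma_n}$ given $\mathcal F_n$. The strata and step sizes may thus be chosen by an adversary who sees the entire past.

For $\ell>0$, let $T_0=0$, and let $T_{k+1}$ be the first $n$ such that
$$2\nu\ell\sum_{T_k\le l<n}\epsilon_l\,I_{\gamma_l=s}\ge1\qquad\text{for every stratum }s .$$
These are stopping times, possibly infinite. We call the intervals $[T_k,T_{k+1})$ the *$\ell$-phases*.

### 4.1 Spline Systems

A phase need not touch every row. Nevertheless, the expected error at each knot decays at an absolute rate per phase.

**COROLLARY 4.1.** *Let $A$ be of spline type, and consider an adaptive scheme with $2N\epsilon_n\max_i\|A_i\|_2^2\le1$ for all $n$. Take $\ell=\min_i\|A_i\|_2^2$, and suppose that all $T_k$ are almost surely finite. Then for all $j$ and $k$,*
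$$E\,|x_j^{(T_k)}-x_j^*|\le5\exp(-ck/6)\,\|x^{(0)}-x^*\|_\infty .$$

PROOF. Fix $j$. Let $W_n=\omega_nI_{\alpha(n)=j}\in[0,1]$, $\mu_n=E[W_n\mid\mathcal F_n]$ and $\chi=1-\exp(-2)$. By convexity,
$$E[\exp(-2W_n)\mid\mathcal F_n]\le1-\chi\mu_n\le\exp(-\chi\mu_n).$$
Hence the partial products of the factors $\exp(\chi\mu_n-2W_n)$ form a nonnegative supermartingale.

We have $\mu_n\ge2\nu\ell\epsilon_n$ whenever $j\in U_{\gamma_n}$, so the $\mu_n$ sum to at least 1 over each phase. By optional stopping, the total relaxation $W$ that row $j$ receives in phase $k$ satisfies $E[\exp(-2W)\mid\mathcal F_{T_k}]\le\exp(-\chi)$.

Let $m_k=\max_jE\exp(-2t_j(T_k))$. By (4),
$$m_{k+1}\le\big(\exp(-\chi)+2\exp(-2)\big)\,m_k\le0.7\,m_k .$$
Jensen's inequality now gives $E\exp(-ct_j(T_k))\le0.7^{ck/2}\le\exp(-ck/6)$. The result follows from Theorem 3.1(a). ∎

For example, scale the rows to unit length and take $\epsilon_n=1/(2N)$. A phase then ends as soon as each stratum has been selected $N/\nu$ times, so the phases too are independent of the mesh.

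### 4.2 Arbitrary Nonsingular Systems

Uniform sampling within the strata yields a dimension-free Euclidean rate with no structural assumption on $A$.

**THEOREM 4.2.** *Let $A$ be any nonsingular matrix, and put $\kappa=\|A\|_2\|A^{-1}\|_2$. Consider an adaptive scheme with $2N\epsilon_n\max_i\|A_i\|_2^2\le2-\delta$ for all $n$, where $\delta\in(0,1]$. Take $\ell=\|A\|_2^2$. Let $\mathcal D$ be the event that $\sum_n\epsilon_nI_{\gamma_n=s}=\infty$ for every $s$.*

*(a) If $P(\mathcal D)=1$, then*
$$E\,\|x^{(T_k)}-x^*\|_2^2\le\Big(1-\frac{\delta}{35\nu\,(25\nu\kappa^2)^\nu}\Big)^k\,\|x^{(0)}-x^*\|_2^2 .$$

*(b) In general, $x^{(n)}\to x^*$ almost surely on $\mathcal D$.*

*(c) Fix a realization of the rows and step sizes that lies outside $\mathcal D$ and has $\omega_n\ne1$ for all $n$. The starting points from which (1) converges to $x^*$ form a proper affine subspace.*

This contains the theorem of [11]. By condition (i), the step-size bound holds from some fixed step on. Conditions (i) and (ii) give $1/\epsilon_{n+1}-1/\epsilon_n=O(1)$, so $\epsilon_n$ is at least a constant times $1/n$. By (iii) and the strong law, each stratum has limiting frequency $1/3$. Partial summation then gives $P(\mathcal D)=1$. The qualitative statement (b) is essentially a consequence of [1]; the contribution is the rate in (a).

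PROOF. Rescale so that $\|A\|_2=1$. In this proof all norms are Euclidean, $e_n=x^{(n)}-x^*$, and $A_{(s)}$ is the submatrix of rows in $U_s$. Put $\lambda_n=2\nu\epsilon_n$ and $\rho_n=\|A_{(\gamma_n)}e_n\|$.

The sequence $\|e_n\|$ is nonincreasing. Writing $E_n$ for expectation given $\mathcal F_n$, direct calculation from (1) gives
$$E_n[e_{n+1}-e_n]=-\lambda_nA_{(\gamma_n)}^\top A_{(\gamma_n)}e_n,$$
$$E_n\|e_{n+1}-e_n\|^2\le2\lambda_n\rho_n^2,\qquad \|e_n\|^2-E_n\|e_{n+1}\|^2\ge\delta\lambda_n\rho_n^2 . \tag{15}$$

Fix a phase with $T_k<\infty$, and let $Q_k=\sum\lambda_n\rho_n^2$, summed over the phase. Let $S_n$ be the martingale formed by summing the centered increments of $e$ within the phase. Define
$$\Xi_k=\max\Big\{\sqrt{Q_k},\ \ 2\sup_n\|S_n\|,\ \ \sup_n\|e_{n+1}-e_n\|\Big\},$$
with suprema over the phase. By (15) and Doob's inequality,
$$E[\Xi_k^2\mid\mathcal F_{T_k}]\le(1+32+2)\,E[Q_k\mid\mathcal F_{T_k}]. \tag{16}$$

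We now argue on a fixed sample path and write $\Xi=\Xi_k$. Call a stratum $s$ *heavy* in a finite subinterval $[u,v)$ of the phase if $\sum_{u\le n<v}\lambda_nI_{\gamma_n=s}\ge1$. We claim that, if at most $j$ strata are heavy in $[u,v)$, then
$$\|e_v-e_u\|\le H_j:=2\sqrt\nu\,(5\kappa\sqrt\nu)^j\,\Xi .$$

Let $J$ be the orthogonal projection onto the span of the rows of the heavy strata. The mean increments of these strata lie in the range of $J$. By the Cauchy–Schwarz inequality, the mean increments of the other strata have total norm at most $\sqrt{\nu Q_k}$. The martingale contributes at most $\Xi$. Hence
$$\|(I-J)(e_v-e_u)\|\le2\sqrt\nu\,\Xi,$$
which proves the claim for $j=0$.

Let $j\ge1$, and let $s$ be heavy. The shortest initial segment of $[u,v)$ in which $s$ is heavy contains a step $n$ with $\gamma_n=s$ and $\rho_n\le\sqrt{Q_k}$. The stratum $s$ is not heavy in $[u,n)$, so by induction
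$$\|A_{(s)}e_u\|\le\Xi+H_{j-1}. \tag{17}$$
Similarly, the shortest final segment in which $s$ is heavy contains such a step $n$, and $s$ is not heavy in $[n+1,v)$. This gives $\|A_{(s)}e_v\|\le2\Xi+H_{j-1}$.

Any set of rows of $A$ has smallest singular value at least $1/\kappa$, because its Gram matrix is a principal submatrix of $AA^\top$. Therefore
$$\|e_v-e_u\|\le2\sqrt\nu\,\Xi+\kappa\sqrt\nu\,(3\Xi+2H_{j-1})\le(1+3.5\kappa\sqrt\nu)H_{j-1}\le H_j ,$$
and the claim follows.

If the phase ends, all $\nu$ strata are heavy in it. Then (17) gives $\|e_{T_k}\|\le\kappa\sqrt\nu\,(\Xi_k+H_{\nu-1})$, and so
$$\|e_{T_k}\|^2\le\nu\,(25\nu\kappa^2)^\nu\,\Xi_k^2 . \tag{18}$$

On $\mathcal D$ every phase ends. By (15), the conditional expected decrease of $\|e\|^2$ over phase $k$ is at least $\delta E[Q_k\mid\mathcal F_{T_k}]$. Together with (16) and (18), this proves (a).

In general, set $\Xi_k=0$ when $T_k=\infty$. Then (15) and (16) give $\sum_kE\,\Xi_k^2\le35\|e_0\|^2/\delta$, so $\Xi_k\to0$ almost surely. Now (18) and the monotonicity of $\|e_n\|$ prove (b).

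For (c), choose a stratum $s$ and an index $n_0$ with $2N\sum_{n\ge n_0}\epsilon_nI_{\gamma_n=s}\le1/2$, and fix $i\in U_s$. Every step is invertible, so some starting point gives $e_{n_0}=A_i^\top$. The $i$th coordinate of $(A^\top)^{-1}e_n$ then equals 1 at $n_0$. Afterwards it changes only when $\alpha(n)=i$, and then by at most $2N\epsilon_n\|e_n\|\le2N\epsilon_n$. It therefore stays at least $1/2$. The initial errors that lead to convergence form a linear subspace, and we have just shown that it is proper. ∎

### 4.3 Distributed Execution

Theorem 3.1 applies to any parallel execution that is equivalent to a sequential one. This includes both distributed algorithms of [11], with disjoint or overlapping strata and with or without replacement. It does not cover updates computed from stale values.

Take unit rows and $\epsilon_n=1/(2N)$, so that $\omega_n=1$. Any period that touches every row is then a round, and $O(\log(1/\varepsilon))$ rounds reduce the maximum error by a factor $\varepsilon$. Fast nodes may repeat their rows any number of times without harming this guarantee. If a node stops altogether while the others continue, the same accuracy is reached in the same order of passes at every knot farther than $O(\log(1/\varepsilon))$ positions from its rows.

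## 5. CONCLUSIONS

For the cubic-spline system, the almost-sure convergence theorem for SSGD can be strengthened to a pathwise geometric bound that is uniform over meshes, problem sizes and update orders. The bound is componentwise and robust to perturbations when the steps do not overshoot, and it holds in the Euclidean norm for relaxation parameters bounded away from 2. For general nonsingular systems, uniform sampling within a fixed number of strata gives a mean-square rate that depends on the matrix only through its condition number.

Our numerical constants are conservative and should not be used to predict iteration counts. It remains to find the best rate constant, to determine the largest relaxation parameter for which a bound like Theorem 3.1(a) holds, and to treat splines of higher degree.
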